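# A Short Existence Proof for the Limited-Memory LDLᵀ Factorization of Symmetric H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Orban (2013) shows that, in exact arithmetic, two variants of a limited-memory LDLᵀ factorization never break down on a real symmetric H-matrix. We prove this theorem directly from the definition of an H-matrix. The triangle inequality yields one componentwise matrix inequality, and multiplying that inequality by two nonnegative matrices shows that all pivots are nonzero. The proof uses no induction on the elimination steps, no Schur complements and no result from the theory of M-matrices. Under the same assumptions, it also gives the sign of each pivot and a lower bound on its magnitude that is independent of the dropping rule.

**Key Words:** Preconditioning, Incomplete Factorization, Limited-Memory Factorization, H-Matrix, Symmetric Quasi-Definite.

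## 1 Introduction

An incomplete LDLᵀ factorization of a real symmetric matrix $\mathbf A$ is an approximation

$$\mathbf A\approx\mathbf L\mathbf D\mathbf L^{\mathsf T},$$

with $\mathbf L$ unit lower triangular and $\mathbf D$ diagonal, obtained by discarding entries during elimination. In the limited-memory factorization of Orban (2013), column $j$ of $\mathbf L$ keeps at most $n_j+p$ entries below the diagonal. Here $n_j$ counts the subdiagonal nonzeros in column $j$ of $\mathbf A$, and $p\in\mathbb N$ is a memory parameter. The factorization was designed to precondition the symmetric quasi-definite (SQD) systems of interior-point methods. Discarding entries may produce a zero pivot, and the main theorem of that paper (Orban, 2013, Theorem 3.1) states that this cannot happen if $\mathbf A$ is an H-matrix.

Our idea is to examine the factors once, at the end of the computation. Let $\mathbf M$ be the comparison matrix of $\mathbf A$. Let $\mathbf T$ hold the absolute values of the multipliers before dropping, and let $\boldsymbol\Delta$ hold the pivots, each multiplied by the sign of the corresponding diagonal entry of $\mathbf A$. With a suitable convention for zero or wrongly signed pivots, the triangle inequality gives

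$$\mathbf M\le(\mathbf I-\mathbf T)\boldsymbol\Delta(\mathbf I-\mathbf T)^{\mathsf T}\tag{1.1}$$

componentwise, whether or not $\mathbf A$ is an H-matrix. If $\mathbf M^{-1}\ge\mathbf 0$, two multiplications turn (1.1) into $\mathbf I\le\mathbf M^{-1}\boldsymbol\Delta$, so no pivot can vanish.

Our main result, Theorem 3.1, is Orban's theorem for every symmetric H-matrix, every $p$ and both variants of the algorithm, together with the bound $\operatorname{sign}(a_{jj})\,d_j\ge 1/(\mathbf M^{-1})_{jj}$. Arithmetic is exact throughout.

The remainder of this section reviews earlier proofs and fixes notation. Section 2 gives the definitions, and §3 contains the algorithm and the complete proof. Section 4, which the proof does not need, draws further consequences from (1.1). We conclude in §5.

### 1.1 Related Research

Meijerink and van der Vorst (1977) prove that incomplete factorizations of M-matrices exist. Manteuffel (1980) and Varga, Saff, and Mehrmann (1980) treat H-matrices, and Eijkhout (1999) surveys the breakdown problem. Lin and Moré (1999) establish existence of the limited-memory Cholesky factorization of symmetric H-matrices with positive diagonal, and Orban (2013) adapts their proof to diagonals of mixed sign.

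The existence proofs known to us proceed by induction on the elimination steps. That of Lin and Moré and of Orban shows that each reduced matrix is again an H-matrix. It compares the reduced matrix with a Schur complement of the comparison matrix and then invokes two theorems:

1. Schur complements of M-matrices are M-matrices, a result that goes back to Fan (1960).
2. A matrix with nonpositive off-diagonal entries that dominates an M-matrix componentwise is an M-matrix.

The most elementary alternative we know first characterizes H-matrices by generalized diagonal dominance (Axelsson, 1994). It then shows, in the manner of Wilkinson (1961), that dominance survives each step of elimination and dropping. Both routes need a triangle-inequality estimate, an invariant of the reduced matrices, and at least one theorem on M-matrices. We need only the estimate.

Inequalities of the form (1.1) are not new. For M-matrices, they correspond to the nonnegative remainder in the regular splitting of Meijerink and van der Vorst (1977). The closest antecedent we know is the analysis by Neumaier (1984, 1990) of complete Gaussian elimination on interval H-matrices. As we recall it, he bounds the comparison matrix by the product of the comparison matrices of the factors, as part of an inductive existence proof, and deduces a bound of the type in item 2 of Proposition 4.1. Our contribution is to observe that (1.1) can be written down before existence is known, and that it implies existence.

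Two other ingredients have precedents. Continuing a factorization past an unacceptable pivot is a familiar practical device (Kershaw, 1978), which we use only within the proof. Inverse triangular factors and pivot bounds in terms of the comparison matrix appear in the inductive analyses of approximate inverses by Benzi, Meyer, and Tůma (1996) and Salkuyeh, Rafiei, and Roohani (2010).

### 1.2 Notation

All matrices are real and $n$-by-$n$, and are set in bold. We write $|\mathbf A|$ for the matrix with entries $|a_{ij}|$. Inequalities between matrices are always componentwise. They are therefore preserved under multiplication, on either side, by a nonnegative matrix.

## 2 Background

We use the same definitions as Orban (2013).

**Definition 2.1** *An M-matrix is a nonsingular matrix $\mathbf M$ with nonpositive off-diagonal entries and $\mathbf M^{-1}\ge\mathbf 0$.*

**Definition 2.2** *The comparison matrix $\mathcal M(\mathbf A)$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{ij}|$. We call $\mathbf A$ an H-matrix when $\mathcal M(\mathbf A)$ is an M-matrix.*

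The only other fact needed for the main result is the finite geometric series. If $\mathbf T$ is strictly triangular, then $\mathbf T^n=\mathbf 0$, so

$$(\mathbf I-\mathbf T)^{-1}=\mathbf I+\mathbf T+\dots+\mathbf T^{n-1}.\tag{2.1}$$

## 3 Incomplete LDLᵀ Factorization

Algorithm 3.1 is Algorithm 3.2 of Orban (2013), written with separate names for a multiplier before dropping, $t_{ij}$, and after dropping, $\ell_{ij}$. In the first variant, all multipliers update the future pivots. In the second, only the retained ones do.

---

**Algorithm 3.1** Limited-Memory LDLᵀ Factorization

**Require:** $\mathbf A=\mathbf A^{\mathsf T}$, $p\in\mathbb N$

1. Set $\mathbf L:=\mathbf I$ and $d_i:=a_{ii}$ for all $i$.
2. **for** $j=1,\dots,n$ **do**
3. &emsp; Set $t_{ij}:=\big(a_{ij}-\sum_{k<j}\ell_{ik}d_k\ell_{jk}\big)/d_j$ for $i>j$.
4. &emsp; Set $\ell_{ij}:=t_{ij}$ for the (at most) $n_j+p$ indices $i>j$ with largest $|t_{ij}|$, and $\ell_{ij}:=0$ for the other $i>j$.
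5. &emsp; For $i>j$, subtract from $d_i$ either $d_jt_{ij}^2$ (first variant) or $d_j\ell_{ij}^2$ (second variant).

---

The pivot $d_j$ has its final value when iteration $j$ begins, and $d_j$ denotes that value from now on. We set $\mathbf D:=\operatorname{diag}(d_1,\dots,d_n)$. The algorithm *breaks down* if it meets a pivot $d_j=0$.

**Theorem 3.1** *Let $\mathbf A$ be a symmetric H-matrix with no zero diagonal entry, and let $\mathbf M:=\mathcal M(\mathbf A)$. Then neither variant of Algorithm 3.1 breaks down, and*

$$\operatorname{sign}(a_{jj})\,d_j\ \ge\ \frac1{(\mathbf M^{-1})_{jj}}\ >\ 0,\qquad j=1,\dots,n.\tag{3.1}$$

*The same holds if line 4 uses any other rule to select the entries that are set to zero.*

**Proof.** Write $\delta_j:=\operatorname{sign}(a_{jj})\,d_j$. Add a safeguard to the algorithm: if $\delta_j\le0$, iteration $j$ merely sets $t_{ij}=\ell_{ij}=0$ for all $i>j$. The safeguarded algorithm always runs to the end. It suffices to prove (3.1) for it, because (3.1) shows that the safeguard is never used.

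For each $k$, either $\delta_k=|d_k|$ or all the $t_{ik}$ vanish. Hence $|d_kt_{ik}|=\delta_k|t_{ik}|\ge0$ for $i>k$. Since $|\ell_{ik}|\le|t_{ik}|$, the triangle inequality applied to lines 5 and 3 gives, in both variants,

$$|a_{jj}|\le\delta_j+\sum_{k<j}\delta_kt_{jk}^2,\qquad
-|a_{ij}|\le-\delta_j|t_{ij}|+\sum_{k<j}|t_{ik}|\,\delta_k\,|t_{jk}|\quad(i>j).\tag{3.2}$$

If the safeguard acts at iteration $j$, line 3 is skipped, but the second inequality still holds because its right-hand side is then nonnegative.

Let $\mathbf T$ be strictly lower triangular with entries $|t_{ij}|$, and let $\boldsymbol\Delta:=\operatorname{diag}(\delta_1,\dots,\delta_n)$, so that $\mathbf T\boldsymbol\Delta\ge\mathbf 0$. The inequalities (3.2) are the $(j,j)$ and $(i,j)$ entries of

$$\mathbf M\le(\mathbf I-\mathbf T)\boldsymbol\Delta(\mathbf I-\mathbf T)^{\mathsf T},\tag{3.3}$$

and the remaining entries follow by symmetry. By (2.1), $\mathbf Z:=(\mathbf I-\mathbf T)^{-\mathsf T}\ge\mathbf I$. Multiply (3.3) on the right by $\mathbf Z\ge\mathbf 0$, and then on the left by $\mathbf M^{-1}\ge\mathbf 0$:

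$$\mathbf M\mathbf Z\le(\mathbf I-\mathbf T)\boldsymbol\Delta\le\boldsymbol\Delta,\qquad\text{so that}\qquad\mathbf I\le\mathbf Z\le\mathbf M^{-1}\boldsymbol\Delta.\tag{3.4}$$

On the diagonal, this reads $1\le(\mathbf M^{-1})_{jj}\,\delta_j$. As $(\mathbf M^{-1})_{jj}\ge0$, both factors are positive, and (3.1) follows. □

The H-matrix assumption enters only once, in the multiplication by $\mathbf M^{-1}$. The theorem applies in particular to SQD H-matrices. It also applies under any ordering, since a permutation matrix $\mathbf P$ satisfies $\mathcal M(\mathbf P^{\mathsf T}\mathbf A\mathbf P)^{-1}=\mathbf P^{\mathsf T}\mathbf M^{-1}\mathbf P\ge\mathbf 0$.

The bound (3.1) is attained. If $\mathbf A=\mathbf M$ and nothing is dropped, then $\mathbf M^{-1}=\mathbf L^{-\mathsf T}\mathbf D^{-1}\mathbf L^{-1}$, whose last diagonal entry is $1/d_n$.

## 4 Stability Considerations

Inequality (3.3) also controls the preconditioner $\mathbf L^{-\mathsf T}|\mathbf D|^{-1}\mathbf L^{-1}$ used by Orban (2013) and the size of the factors. Item 3 below is an indefinite counterpart of the bounds that follow from equating diagonal entries in an incomplete Cholesky factorization; see, e.g., Scott and Tůma (2026).

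**Proposition 4.1** *Under the assumptions of Theorem 3.1, for both variants and any dropping rule,*

1. *$\mathbf L\mathbf D\mathbf L^{\mathsf T}$ and $\mathbf A$ have the same inertia;*
2. *$\big|\mathbf L^{-\mathsf T}|\mathbf D|^{-1}\mathbf L^{-1}\big|\le\mathbf M^{-1}$;*
3. *$\big(|\mathbf L|\,|\mathbf D|\,|\mathbf L|^{\mathsf T}\big)_{ij}<3\sqrt{|a_{ii}a_{jj}|}$ for all $i$ and $j$.*

**Proof.** We keep the notation of the previous proof, where we now know that $\boldsymbol\Delta=|\mathbf D|$ is nonsingular.

If nothing is dropped, Algorithm 3.1 factors $\mathbf A$ exactly. By (3.1), the exact and incomplete pivots have the same signs. Congruent symmetric matrices have the same inertia (Sylvester's law), which gives item 1.

Since $|\mathbf I-\mathbf L|\le\mathbf T$, (2.1) gives $|\mathbf L^{-\mathsf T}|\le\mathbf Z$. The left-hand side of item 2 is therefore at most $\mathbf Z\boldsymbol\Delta^{-1}\mathbf Z^{\mathsf T}$. Multiplying (3.3) on the right by this nonnegative matrix gives $\mathbf M\mathbf Z\boldsymbol\Delta^{-1}\mathbf Z^{\mathsf T}\le\mathbf I$. Multiplying on the left by $\mathbf M^{-1}$ yields item 2.

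For item 3, let $g_j:=\sum_{k<j}\delta_kt_{jk}^2$, and let $\mathbf R\ge\mathbf 0$ be the diagonal matrix of the slacks $\delta_j+g_j-|a_{jj}|$ in the first inequality of (3.2). Then (3.3) remains true when $\mathbf R$ is subtracted from its right-hand side. Because $\mathbf R\mathbf Z\ge\mathbf R$, the steps in (3.4) now give $\mathbf I\le\mathbf M^{-1}(\boldsymbol\Delta-\mathbf R)$. The diagonal entries $|a_{jj}|-g_j$ of $\boldsymbol\Delta-\mathbf R$ are thus positive. Line 5 gives $\delta_j\le|a_{jj}|+g_j$, and so

$$\big(|\mathbf L|\,|\mathbf D|\,|\mathbf L|^{\mathsf T}\big)_{jj}\le\delta_j+g_j\le|a_{jj}|+2g_j<3|a_{jj}|.$$

The bound on the off-diagonal entries follows from the Cauchy–Schwarz inequality applied to the rows of $|\mathbf L|\,|\mathbf D|^{1/2}$. □

The constant 3 cannot be lowered. For $0<c<1$, the SQD matrix

$$\begin{bmatrix}1&c\\c&-1\end{bmatrix}$$

is an H-matrix, Algorithm 3.1 drops nothing, and the last diagonal entry of $|\mathbf L|\,|\mathbf D|\,|\mathbf L|^{\mathsf T}$ is $1+2c^2$.

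## 5 Concluding Remarks

For symmetric H-matrices, existence of the limited-memory LDLᵀ factorization follows from the triangle inequality and the nonnegativity of two inverses, $\mathcal M(\mathbf A)^{-1}$ and $(\mathbf I-\mathbf T)^{-1}$. The proof uses the dropping rule only through $|\ell_{ij}|\le|t_{ij}|$, so drop tolerances are covered as well. It does not account for rounding errors, nor does it explain the success of the factorization on SQD matrices that are not H-matrices.
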